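# Minimax rates for densities of weighted sums depend on the arithmetic of the weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** We estimate the density $g$ of $a_1X_1+\dots+a_mX_m$ from $n$ independent observations with a common density on $[-1,1]$. The weights are known and non-zero. The only smoothness assumption is that $g$ lies in a sufficiently large Sobolev ball of order $s$. Let $\nu$ be the smallest multiplicity among $|a_1|,\dots,|a_m|$. If these numbers are all equal, the minimax $L_1$-risk is $n^{-\rho+o(1)}$ with $\rho=\min\{1/2,ms/(2s+1)\}$. Otherwise the exponent $\min\{1/2,2\nu s/(4s+1)\}$ is attainable. It is optimal if $m=2$, or if some weight of multiplicity $\nu$ is incommensurable with all weights of different modulus. If there is no such weight, $m>2\nu$, and this exponent is below $1/2$, then it can be improved. The best possible gain is of exact order $1/\log H$, where $H$ is an arithmetic height of the weights.

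*AMS 2020 subject classifications.* 62G07, 62C20, 11B30.

*Key words and phrases.* Convolution density, local U-statistic, minimax lower bound, Riesz product, sums of dilates.

## 1. Introduction

The density of a function of several independent observations can often be estimated at the rate $n^{-1/2}$. This goes back to Frees (1994); for moving averages see Saavedra and Cao (2000). Schick and Wefelmeyer (2004) prove functional central limit theorems in $C_0(\mathbb R)$ and $L_1$ for estimators of the density $g$ of a sum, and they single out linear combinations as an important case. They make two smoothness assumptions. One concerns $g$, which in the $L_1$ result has two derivatives. The other concerns the densities $g_i$ of the sums with the $i$-th term left out, which must have integrable derivatives.

Later work weakens these assumptions. For weighted $L_1$-norms see Schick and Wefelmeyer (2007). Giné and Mason (2007) give a general theory of local U-statistics under conditions on conditional densities, which here are shifts of the $g_i$. Nickl (2009) uses Besov conditions on the summands. Chesneau, Comte and Navarro (2013) bound the $L_2$-risk for convolution powers by Fourier methods. Schick and Wefelmeyer (2009) show that the local U-statistic can miss the parametric rate for sums of squares. These results describe particular estimators. We ask what the best estimator can achieve if smoothness is assumed of $g$ alone.

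Let $X_1,\dots,X_n$ be independent with density $f$. Fix $m\ge2$ and non-zero numbers $a_1,\dots,a_m$, and let $g=g_f$ be the density of $a_1X_1+\dots+a_mX_m$. For $s>0$ put
$$\tilde g(t)=\int e^{-ity}g(y)\,dy,\qquad \|g\|_{(s)}^2=\int(1+t^2)^s|\tilde g(t)|^2\,dt .$$
Let $\mathcal F$ be the set of densities $f$ that vanish outside $[-1,1]$ and satisfy $\|g_f\|_{(s)}\le L$. Call $f\in\mathcal F$ *regular* if it is infinitely differentiable on $\mathbb R$ and $\|g_f\|_{(s)}<L$. We assume throughout that $L$ is large enough for a regular density to exist. The minimax risk and its exponents are
$$\mathcal R_n=\inf_{\hat g}\sup_{f\in\mathcal F}E_f\|\hat g-g_f\|_1,\qquad \rho_-=\liminf_{n\to\infty}\frac{-\log\mathcal R_n}{\log n},\qquad \rho_+=\limsup_{n\to\infty}\frac{-\log\mathcal R_n}{\log n}.$$

Divide the indices $1,\dots,m$ into *classes* according to the value of $|a_j|$, and let $\nu$ be the size of a smallest class. Put $\gamma=1$ if there is only one class and $\gamma=1/2$ otherwise, and set
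$$\rho_0=\min\Big\{\frac12,\frac{\nu s}{2s+\gamma}\Big\}.\tag{1.1}$$
The height $\operatorname{ht}(x)$ of a reduced fraction $x=p/q$ is $\max\{|p|,|q|\}$. Irrational numbers have infinite height. If there are at least two classes, define
$$H=\max_i\ \min_{j:\,|a_j|\ne|a_i|}\operatorname{ht}(a_i/a_j)\in[2,\infty],$$
where $i$ runs through the members of the classes of size $\nu$.

In Section 2 we show that $\rho_-\ge\rho_0$ for all weights, and that a central limit theorem in $L_1$ holds if $2(\nu-1)s>\gamma$. For equal weights this risk bound is essentially the Fourier calculation of Chesneau, Comte and Navarro (2013).

In Section 3 we prove the matching lower bound $\rho_+\le\rho_0$ if there is one class, if $m=2$, or if $H=\infty$. Hence the critical smoothness for the parametric rate is $1/(2(m-1))$ for an unweighted sum, and it is $1/(4(\nu-1))$ if $\nu\ge2$ and $H=\infty$. We know of no earlier minimax lower bounds of this kind.

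In Section 4 we show that rational relations among the weights make the problem easier, and we determine by how much. If $m>2\nu$ and $\rho_0<1/2$, then
$$\frac{c}{\log H}\le\rho_--\rho_0\le\rho_+-\rho_0\le\frac{C}{\log H},\tag{1.2}$$
with positive constants that depend only on $m$ and $s$.

For example, take $s=1$ and $\vartheta\notin\{0,1,-1\}$. The exponent for $X_1+\vartheta X_2$ is always $2/5$. The exponent for $X_1+X_2+\vartheta X_3$ is $2/5$ if and only if $\vartheta$ is irrational. For rational $\vartheta$ it is larger by an amount of order $1/\log\operatorname{ht}(\vartheta)$.

The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide constants that may depend on the weights and on other fixed parameters. They never depend on $n$, on $f\in\mathcal F$, or on the scale $T$ used below.

## 2. Upper bounds

Let $K$ be an infinitely differentiable kernel with compact support, integral one, and vanishing moments of orders $1,\dots,\lceil s\rceil$. We use the estimator of Frees (1994) with bandwidth $1/T_n$,
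$$\hat g(y)=\frac{(n-m)!}{n!}\sum T_nK\big(T_n(y-a_1X_{l_1}-\dots-a_mX_{l_m})\big),$$
where the sum is over distinct indices $l_1,\dots,l_m$. Write $\varphi=\tilde f$, and for $A\subset\{1,\dots,m\}$ put $\psi_A(t)=\prod_{j\notin A}\varphi(a_jt)$. The Fourier transform of $\hat g$ is
$$\tilde K(t/T_n)\sum_A\psi_A(t)U_A(t).\tag{2.1}$$
Here $U_\emptyset=1$, and $U_A(t)$ is the average of the products $\prod_{j\in A}(e^{-ita_jX_{l_j}}-\varphi(a_jt))$ over distinct indices $l_j$. Each product has second moment at most one, and two products are orthogonal unless they involve the same observations. Thus $E|U_A(t)|^2\lesssim n^{-|A|}$.

The terms with $|A|=1$ correspond to the process
$$\mathbb H_n(y)=n^{-1/2}\sum_{l=1}^n\sum_{i=1}^m\big(g_i(y-a_iX_l)-g(y)\big),$$
where $g_i$ is the density of $\sum_{j\ne i}a_jX_j$.

**Lemma 1.** *Let $0<\kappa\le1$, $T_n=n^{\nu/(2s+\kappa)}$ and $e(k)=(2s+\kappa)k/\nu-2s$. Suppose that*
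$$\int_{T\le|t|\le2T}|\psi_A(t)|^2\,dt\lesssim T^{e(|A|)},\qquad T\ge1,\ f\in\mathcal F,\tag{2.2}$$
*whenever $A$ is a non-empty union of classes. Then*
$$E\|\hat g-g\|_2^2\lesssim T_n^{-2s}+n^{-1}\log n .$$
*If $2(\nu-1)s>\kappa$, then $E\|\hat g-g\|_2^2\lesssim n^{-1}$, all $g_i$ belong to $L_2$, and $E\|n^{1/2}(\hat g-g)-\mathbb H_n\|_2^2\to0$ for each $f\in\mathcal F$.*

**Proof.** For $A=\emptyset$, inequality (2.2) holds by the definition of $\mathcal F$. Let class $c$ have $m_c$ members and weights of modulus $b_c$, and let $A$ contain $k_c$ of its members. The integrand in (2.2) is then $\prod_c|\varphi(b_ct)|^{2(m_c-k_c)}$. By Hölder's inequality the integral is a log-convex function of $(k_c)$ on the box $\prod_c[0,m_c]$. The exponent $e(\sum k_c)$ is affine, and the vertices of the box correspond to unions of classes. Hence (2.2) holds for all $A$.

Now sum over dyadic intervals, using the rapid decay of $\tilde K$. The integral $\int|\tilde K(t/T_n)\psi_A(t)|^2dt$ is at most of order $T_n^{e(|A|)}$, $\log n$ or $1$, according as $e(|A|)$ is positive, zero or negative. Also $n^{-k}T_n^{e(k)}=T_n^{-2s}$. Since $|1-\tilde K(t)|\lesssim|t|^s$, the integrated squared bias is $O(T_n^{-2s})$. The first assertion follows from (2.1) and Plancherel's identity.

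If $2(\nu-1)s>\kappa$, then $e(1)<0$ and $T_n^{-2s}=o(n^{-1})$. So the functions $\psi_{\{i\}}=\tilde g_i$ are bounded in $L_2$, and the bias and the terms with $|A|\ge2$ contribute $o(n^{-1})$. The transform of $\mathbb H_n$ is $n^{1/2}\sum_i\psi_{\{i\}}U_{\{i\}}$. Finally, $\int|1-\tilde K(t/T_n)|^2|\psi_{\{i\}}(t)|^2dt\to0$ by dominated convergence. □

To verify (2.2) we use a smoothed collision probability. Let $\mu_T$ be the Cauchy distribution with scale $T\ge1$. For a random variable $Y$ with independent copy $Y'$, put
$$Q(Y)=Ee^{-T|Y-Y'|}=\int|Ee^{-itY}|^2\,d\mu_T(t).$$
For independent $Y,Z$ and fixed $b\neq0$ we have
$$Q(Y)Q(Z)\le Q(Y+Z)\le Q(Y),\qquad Q(bY)\asymp Q(Y).\tag{2.3}$$
The first inequality follows from the triangle inequality. The other two relations follow from the integral formula.

Write $Y_A=\sum_{j\in A}a_jX_j$ and $Q_k=\int|\varphi|^{2k}d\mu_T$. If $A$ consists of $k$ indices from one class, then $Q(Y_A)\asymp Q_k$. Moreover,
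$$\int_{T\le|t|\le2T}|\psi_A(t)|^2dt\lesssim TQ(Y_{A^c})\le T,\qquad Q(Y_{\{1,\dots,m\}})\le\frac{L^2}{\pi T}.\tag{2.4}$$

**Theorem 1.** *For all weights and all $s>0$ we have $\rho_-\ge\rho_0$. Suppose that $2(\nu-1)s>\gamma$, and take $T_n=n^{\nu/(2s+\gamma)}$. Then $\mathcal R_n\asymp n^{-1/2}$, and for every $f\in\mathcal F$ the process $n^{1/2}(\hat g-g)$ converges weakly in $L_1$ to the centered Gaussian element with the covariance of $\mathbb H_1$.*

**Proof.** We check (2.2) with $\kappa=\gamma$. If there is one class, then $e(m)=1$ and (2.4) applies. Suppose there are several classes. A union $A$ of two or more of them has $e(|A|)\ge e(2\nu)>1$, and (2.4) applies again.

It remains to treat a single class $B$, of size $k\ge\nu$. Its complement contains $\nu$ indices from one class. By (2.3) and Jensen's inequality,
$$Q(Y_{B^c})\lesssim Q_\nu\le Q_k^{\nu/k}\lesssim Q(Y_B)^{\nu/k}.$$
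On the other hand, $Q(Y_B)Q(Y_{B^c})\lesssim1/T$ by (2.3) and (2.4). Thus $Q(Y_{B^c})^{1+k/\nu}\lesssim1/T$, which gives
$$TQ(Y_{B^c})\lesssim T^{k/(k+\nu)}\le T^{k/(2\nu)}.\tag{2.5}$$
Since $k/(2\nu)\le e(k)$, Lemma 1 applies.

The functions $\hat g$, $g$ and $\mathbb H_n$ vanish outside a fixed bounded interval, on which the $L_2$-norm dominates the $L_1$-norm. This gives the upper bounds on the risk. The weak convergence follows from the central limit theorem in Hilbert space.

Finally we show that, for all weights and all $s$,
$$\mathcal R_n\gtrsim n^{-1/2}.\tag{2.6}$$
Let $w$ be regular, with mean $\mu$ and variance $v$. For large $n$ the function $f_n(x)=w(x)\big(1+n^{-1/2}((x-\mu)^2-v)\big)$ belongs to $\mathcal F$. Its $\chi^2$-divergence from $w$ is $O(1/n)$. Its variance differs from $v$ by an amount of exact order $n^{-1/2}$. The variances of $g_{f_n}$ and $g_w$ therefore differ by the same order, so $\|g_{f_n}-g_w\|_1\gtrsim n^{-1/2}$. Le Cam's two-point bound gives (2.6). □

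**Remark 1.** Theorem 2 of Schick and Wefelmeyer (2004) assumes at least that $g$ has an integrable second derivative, so that $\|g\|_{(s)}<\infty$ for all $s<3/2$. For bounded observations and $\nu\ge2$, Theorem 1 needs only $s>\gamma/(2(\nu-1))$, and it makes no assumption on the $g_i$.

## 3. Lower bounds

The least favorable densities will have a fixed rough component $R$ that leaves almost no trace in $g$. They will also contain many random translates of a second component $V$. The sample misses a fixed proportion of the translates, and convolution with $R$ carries their effect into $g$.

Random sparse measures with smooth convolution powers appear in Körner (2008) and in Chen and Seeger (2017). The Riesz products and digit sets used below are classical devices of harmonic analysis.

By a *polynomial* we mean a finite sum $P(x)=\sum_\lambda P[\lambda]e^{i\lambda x}$ with real frequencies $\lambda$. Its spectrum is $\{\lambda:P[\lambda]\ne0\}$. We write $\|P\|^2=\sum|P[\lambda]|^2$, which is the mean value of $|P|^2$ over the line. A *unit polynomial* is a non-negative polynomial with $P[0]=1$. Its coefficients have modulus at most one and satisfy $P[-\lambda]=\overline{P[\lambda]}$. An example is the Fejér kernel $F_h$, with $F_h[k]=(1-|k|/h)_+$ for integers $k$.

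For unit polynomials $R$ and $V$, let $S$ be the union of their spectra, and put $\Lambda=\bigcup_ja_j^{-1}S$. Define
$$c_A(t)=\prod_{j\in A}V[a_jt]\prod_{j\notin A}R[a_jt],\qquad \Gamma_A(y)=\sum_{t\ne0}c_A(t)e^{ity},\qquad\sigma=\max_{|A|=\nu}\|\Gamma_A\|.$$
Call $\kappa\in(0,1]$ *feasible* if for all large $T$ there are unit polynomials $R,V$ with the following properties.

(F1) The set $\Lambda$ lies in $[-T,T]$, and its points are at distance at least one from each other.

(F2) For every $t\ne0$ there is a $j$ with $R[a_jt]=0$.

(F3) We have $\sigma^2\gtrsim T^\kappa$, $\ |S|\lesssim T^{\kappa+(2s+\kappa)/\nu}$, and $\|\Gamma_A\|_\infty\lesssim T^{s+\kappa}$ for $|A|=\nu$.

In (F2) the coefficient vanishes for all $j$ in one class. Hence $c_A(t)=0$ whenever $t\neq0$ and $|A|<\nu$.

We first pass from polynomials to compactly supported functions. Fix a regular density $w$ and $\varepsilon>0$, and put $M=T^\varepsilon$. For a polynomial $G$ write $G^\sharp(y)=g_w(y)G(My)$. A quantity is *negligible* if it is $O(T^{-r})$ for every $r$.

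**Lemma 2.** *Assume* (F1). *Uniformly over polynomials $G$ with spectrum in $\Lambda$,*
$$\|G^\sharp\|_{(s)}\lesssim(MT)^s\|G\|,\qquad\int g_w(y)|G(My)|^2dy=(1+O(M^{-2}))\|G\|^2.\tag{3.1}$$
*Let $f(x)=w(x)P(Mx)$ be a density, where $P$ has spectrum in $S$ and coefficients bounded by $2$. If $G[t]=\prod_jP[a_jt]$, then $\|g_f-G^\sharp\|_{(s)}$ is negligible, uniformly in $P$.*

**Proof.** The transform of $G^\sharp$ is $\sum_tG[t]\tilde g_w(u-Mt)$. Since $\tilde g_w$ decays rapidly, (F1) shows that $\sum_{t\in\Lambda}|\tilde g_w(u-Mt)|$ is bounded. By the Cauchy–Schwarz inequality, the squared modulus of the transform is at most a constant times $\sum_t|G[t]|^2|\tilde g_w(u-Mt)|$. Integration against $(1+u^2)^s$ gives the first bound.

The integral in (3.1) equals $\sum_{t,t'}G[t]\overline{G[t']}\,\tilde g_w(M(t'-t))$. The matrix of this form has unit diagonal, and its off-diagonal absolute row sums are $O(M^{-2})$. This proves the second relation.

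For the last assertion write
$$\tilde g_f(u)=\sum_{t_1,\dots,t_m\in\Lambda}\ \prod_jP[a_jt_j]\,\tilde w\big(a_j(u-Mt_j)\big).$$
The terms with $t_1=\dots=t_m$ add up to the transform of $G^\sharp$. In any other term, for each $u$ there is a $j$ with $|u-Mt_j|\ge M/2$. Such a term is therefore $O\big(M^{-r}(1+|u-Mt_1|)^{-r}\big)$ for every $r$. There are at most $(2T+1)^m$ terms, so their total contribution to the norm is negligible. □

**Lemma 3.** *Let $\kappa$ be feasible and $\rho>\nu s/(2s+\kappa)$. There is a $c_0>0$ such that, for every regular $w$, every $\delta\in(0,1/2)$ and all estimators $\hat g_n$,*
$$\liminf_{n\to\infty}\ \sup_fP_f\big(\|\hat g_n-g_f\|_1>n^{-\rho}\big)\ge c_0 ,$$
*where the supremum is over regular $f$ with $\|f-w\|_1\le3\delta$. In particular, $\rho_+\le\nu s/(2s+\kappa)$.*

**Proof.** Take $T=n^{\nu/(2s+\kappa)}$ and the corresponding $R$ and $V$. Put $\tau=T^{-s}M^{-s-1}$, with $\varepsilon$ so small that $n^\rho\tau\to\infty$. Define $\theta>0$ by
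$$\delta^{m-\nu}\theta^\nu\sigma n^{-\nu/2}=\tau.$$
By (F3) we have $\sigma n^{-\nu/2}\gtrsim T^{-s}$, and hence $\theta\to0$. Condition (F3) also gives
$$|S|\lesssim n\sigma^2,\qquad\|\Gamma_A\|_\infty^2\lesssim n^\nu\sigma^2\quad\text{for }|A|=\nu.\tag{3.2}$$

*The prior.* The additive group generated by $S$ has a finite basis. Assigning independent uniform phases to the basis elements defines a random character $\chi$, with $E\chi(\lambda)=0$ for $\lambda\ne0$. Let $N=(\nu+1)n$, and let $\chi_1,\dots,\chi_N$ be independent copies of $\chi$. Define $V_l$ by $V_l[\lambda]=V[\lambda]\chi_l(\lambda)$. By Kronecker's theorem, $V_l$ is a uniform limit of translates of $V$. It is therefore a unit polynomial.

Write $w_P$ for the density proportional to $w(x)P(Mx)$. Our random density is
$$f=(1-\delta-\theta)w+\delta w_R+\frac\theta N\sum_{l=1}^Nw_{V_l}.\tag{3.3}$$
It is infinitely differentiable, and $\|f-w\|_1\le3\delta$ for large $n$.

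By (F1), the set $S$ has at most $2T+1$ points, and its non-zero points satisfy $|\lambda|\ge|a_1|$. So the normalizing constants in (3.3) differ negligibly from one, uniformly in the characters. Put $\zeta=N^{-1}\sum_l\chi_l$. Then $f(x)=w(x)P(Mx)$ where, up to negligible errors, $P[0]=1$ and
$$P[\lambda]=\delta R[\lambda]+\theta V[\lambda]\zeta(\lambda),\qquad\lambda\in S\setminus\{0\}.$$
Lemma 2 and (F2) now give, with an error that is negligible in $\|\cdot\|_{(s)}$,
$$g_f=g_w+G_1^\sharp+G_2^\sharp .\tag{3.4}$$
Here $G_1$ and $G_2$ have no constant term. For $t\ne0$ their coefficients are the sums of
$$\delta^{m-|A|}\theta^{|A|}c_A(t)\prod_{j\in A}\zeta(a_jt)$$
over $|A|=\nu$ and over $|A|>\nu$, respectively. Terms with $c_A(t)=0$ are omitted throughout.

For $\lambda\ne0$ the variable $\zeta(\lambda)$ is an average of bounded, centered, independent variables. So $E|\zeta(\lambda)|^r\lesssim n^{-r/2}$ for each $r>0$. With Hölder's inequality and (3.2) we obtain
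$$E\|G_1\|^2\lesssim\tau^2,\qquad E\|G_2\|^2\lesssim|S|\theta^{2\nu+2}n^{-\nu-1}=o(\tau^2).\tag{3.5}$$
By (3.1), $E\|g_f-g_w\|_{(s)}^2\lesssim(MT)^{2s}\tau^2=M^{-2}$. Thus $f$ is regular with probability tending to one.

*Resampling the unseen components.* Generate each observation by first choosing a component of the mixture (3.3). These choices are independent of the characters, and we condition on them. At least $\nu n$ of the indices $l$ are never chosen. Select from them disjoint sets $I_1,\dots,I_\nu$ of size $n$.

Let $\chi_1',\dots,\chi_N'$ be further independent copies of $\chi$. For $\omega\in\{0,1\}^\nu$, obtain $f^\omega$ from $f$ by replacing $\chi_l$ with $\chi'_l$ whenever $l\in I_k$ and $\omega_k=1$. The joint law of $f^\omega$ and the observations does not depend on $\omega$.

Let $G_1^\omega$ be the polynomial $G_1$ that belongs to $f^\omega$. Put $\Delta=\sum_\omega(-1)^{\omega_1+\dots+\omega_\nu}G_1^\omega$. Both $\hat g_n$ and $g_w$ cancel in such an alternating sum. Hence (3.4), (3.5) and (3.1) imply
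$$\sum_\omega\|\hat g_n-g_{f^\omega}\|_1\ge\|\Delta^\sharp\|_1-o_p(\tau).\tag{3.6}$$
Let $\eta_k=N^{-1}\sum_{l\in I_k}(\chi_l-\chi_l')$. The replacement changes $\zeta$ into $\zeta-\sum_k\omega_k\eta_k$. Since $G_1$ is homogeneous of degree $\nu$ in $\zeta$, we find
$$\Delta=\delta^{m-\nu}\theta^\nu\sum_{\mathbf j}\Delta_{\mathbf j},\qquad\Delta_{\mathbf j}(y)=\sum_{t\ne0}c_{\{j_1,\dots,j_\nu\}}(t)\,e^{ity}\prod_{k=1}^\nu\eta_k(a_{j_k}t).$$
Here $\mathbf j=(j_1,\dots,j_\nu)$ runs through the ordered tuples of distinct indices in $\{1,\dots,m\}$. Each $\Delta_{\mathbf j}$ is real.

*Moments of $\Delta$.* The constants in this step do not depend on $w$ or $\delta$. The $\eta_k$ are independent. For non-zero $\lambda,\lambda'\in S$, the expectation $E\eta_k(\lambda)\overline{\eta_k(\lambda')}$ equals $2n/N^2$ if $\lambda=\lambda'$ and vanishes otherwise. Consequently $\Delta_{\mathbf j}[t]$ and $\Delta_{\mathbf j'}[t]$ are orthogonal unless $a_{j_k}=a_{j'_k}$ for all $k$, and in that case they are equal. It follows that
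$$E\|\Delta\|^2\asymp\tau^2.\tag{3.7}$$

For the fourth moment, consider $E\prod_{i=1}^4\eta_k(a_{j_k}t_i)$ with non-zero $t_1,\dots,t_4$. This expectation is always $O(n^{-2})$, and it vanishes unless $t_1+\dots+t_4=0$. Suppose that the sum is zero but no two of the $t_i$ add up to zero. Then all four factors must come from the same character, and the expectation is exactly $2n/N^4$.

Put $A=\{j_1,\dots,j_\nu\}$. The sum of $\prod_i|c_A(t_i)|$ over quadruples consisting of two opposite pairs is at most $3\sigma^4$. The sum of $\prod_ic_A(t_i)$ over all quadruples with sum zero is the mean value of $\Gamma_A^4$, which is at most $\|\Gamma_A\|_\infty^2\sigma^2$. By (3.2), for all $y$,
$$E\Delta_{\mathbf j}(y)^4\lesssim n^{-2\nu}\sigma^4+n^{-3\nu}\|\Gamma_A\|_\infty^2\sigma^2\lesssim n^{-2\nu}\sigma^4 .$$
Thus $E\Delta(y)^4\lesssim\tau^4$. For large $n$, Hölder's inequality, (3.1) and (3.7) yield
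$$E\|\Delta^\sharp\|_1\ge\frac{\big(E\int g_w(y)\Delta(My)^2dy\big)^{3/2}}{\big(E\int g_w(y)\Delta(My)^4dy\big)^{1/2}}\gtrsim\tau,\qquad E\|\Delta^\sharp\|_1^2\lesssim\tau^2 .$$
By the Paley–Zygmund inequality, $P(\|\Delta^\sharp\|_1\ge c_1\tau)\ge c_1$ for large $n$, with $c_1>0$ independent of $w$ and $\delta$.

The $2^\nu$ terms on the left of (3.6) have the same distribution, and $n^{-\rho}=o(\tau)$. So under the prior, the event $\|\hat g_n-g_f\|_1>n^{-\rho}$ has probability at least $2^{-\nu}c_1-o(1)$. Discarding the densities that are not regular changes this by $o(1)$. □

The next lemma supplies feasible values of $\kappa$ close to $1/2$. It needs no Diophantine condition on irrational ratios.

**Lemma 4.** *There are constants $C_1=C_1(m)$ and $h_0=h_0(m,s)$ with the following property. If there are at least two classes and $H\ge h^m$ for an integer $h\ge h_0$, then $\kappa=1/2-C_1/\log h$ is feasible.*

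**Proof.** Choose a class $B$ of size $\nu$ and an $i\in B$ with $\operatorname{ht}(a_i/a_j)\ge h^m$ for all $j\notin B$. Start from
$$V_0(x)=F_h(a_ix),\qquad R_0(x)=\frac1{m-\nu}\sum_{j\notin B}F_h(a_jx).$$
Denote the associated objects by $S_0$, $\Lambda_0$ and $c^0_A$.

We claim that $R_0$ satisfies (F2). Otherwise there are $t\ne0$, a map $\pi$ from $\{1,\dots,m\}$ into $B^c$, and integers $0<|k_j|<h$ such that $a_jt=k_ja_{\pi(j)}$ for all $j$. Two of the indices $i,\pi(i),\dots,\pi^m(i)$ coincide. Hence $\pi^r(i)=\pi^r(j)$ for some $r<m$ and some $j=\pi^l(i)$ with $l\ge1$. Note that $j\notin B$. By iteration, $a_it^r$ and $a_jt^r$ are both multiples of $a_{\pi^r(i)}$ by non-zero integers of modulus less than $h^m$. This gives $\operatorname{ht}(a_i/a_j)<h^m$, a contradiction.

All coefficients of $R_0$ and $V_0$ are non-negative, and $c_B^0(t)\ge(2m)^{-m}$ for integers $|t|\le h/2$. Therefore
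$$u:=\sum_tc_B^0(t)^2\ge(2m)^{-2m}h,\qquad|\Lambda_0|\le D:=2m^2h .$$

Let $d_0$ be the smallest gap in $\Lambda_0$. Choose $\xi_1,\dots,\xi_d$ independently and uniformly in $[0,2D^{2d}/d_0]$. For two distinct vectors $(t_l)$ and $(t_l')$ in $\Lambda_0^d$, the probability that $|\sum(t_l-t'_l)\xi_l|<1$ is at most $D^{-2d}$. There are fewer than $D^{2d}$ such pairs. We can thus fix the $\xi_l$ so that distinct vectors in $\Lambda_0^d$ give sums $\sum t_l\xi_l$ at distance at least one.

These sums are bounded by $CdD^{2d}$, with $C\ge1$ independent of $d$. Take the largest $d$ for which this bound is at most $T$. Then $D^d\le T^{1/2}$ and $D^d=T^{1/2-o(1)}$. Put
$$R(x)=\prod_{l=1}^dR_0(\xi_lx),\qquad V(x)=\prod_{l=1}^dV_0(\xi_lx).$$
Every point of $\Lambda$ is one of the above sums, so (F1) holds. Because the representation $t=\sum t_l\xi_l$ with $t_l\in\Lambda_0$ is unique,
$$R[a_jt]=\prod_lR_0[a_jt_l],\qquad V[a_jt]=\prod_lV_0[a_jt_l].$$
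In particular, $R$ and $V$ are unit polynomials. Property (F2) passes from $R_0$ to $R$, since $t\ne0$ forces some $t_l\ne0$. Moreover,
$$1+\sigma^2\ge u^d=T^{\log u/(2\log D)-o(1)},\qquad\|\Gamma_A\|_\infty\le|S|\le T^{1/2}.$$
With $C_1=\log(2m^2(2m)^{2m})$ we have $\log u/(2\log D)>\kappa$. Hence (F3) holds as soon as $C_1/\log h\le\min\{s/m,1/4\}$. □

**Theorem 2.** *Let $s>0$. Suppose that there is only one class, or that $m=2$, or that $H=\infty$. Then*
$$\mathcal R_n=n^{-\rho_0+o(1)}.$$
*Moreover, for every sequence of estimators $\hat g_n$ and every $\rho>\nu s/(2s+\gamma)$ there is a fixed $f\in\mathcal F$ under which $n^\rho\|\hat g_n-g_f\|_1$ is not bounded in probability.*

**Proof.** In view of Theorem 1, (2.6) and Lemma 3, the first assertion follows if there are feasible numbers equal to $\gamma$ or arbitrarily close to it. For $H=\infty$ this is Lemma 4.

If there is one class, take $R=1$ and $V(x)=F_{\lfloor T\rfloor}(a_1x)$. Then (F1) and (F2) are clear. For $A=\{1,\dots,m\}$, the numbers $\sigma^2$, $|S|$ and $\|\Gamma_A\|_\infty$ are all of order $T$. So $\kappa=1$ is feasible.

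There remains the case $m=2$ with a rational ratio different from $\pm1$. We may write $a_1=bq$ and $a_2=bp$, with coprime integers $p,q$ and $r=|p|\ge2$. Put $h=r^{2d}$. Let $\Omega$ consist of the $r^d$ numbers $2\pi\sum_{l=1}^de_lr^{-2l}$ with digits $e_l\in\{0,\dots,r-1\}$, and define
$$R_1(x)=r^{-d}\sum_{z\in\Omega}F_h(x-z).$$
Its coefficients are
$$R_1[k]=F_h[k]\prod_{l=1}^d\Big(\frac1r\sum_{j=0}^{r-1}\exp(-2\pi ijkr^{-2l})\Big).$$
For $k\ne0$ let $v(k)$ be the largest $j$ such that $r^j$ divides $k$. If $v(k)=2l-1$ is odd, then either $l\le d$ and the $l$-th factor vanishes, or $|k|>h$. In both cases $R_1[k]=0$. Since $v(pk)=v(qk)+1$, we obtain
$$R_1[qk]R_1[pk]=0,\qquad k\ne0.\tag{3.8}$$

Take $R(x)=R_1(bpqx)$ and $V(x)=F_{2rh}(bpqx)$. Then $\Lambda$ consists of integers of size $O(h)$, and we can choose $d$ so that (F1) holds and $h\asymp T$. The numbers $a_1t$ and $a_2t$ both lie in $S$ only if $t=pqk$ with an integer $k$. Hence (3.8) gives (F2).

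We have $|c_{\{2\}}(pqk)|\ge|R_1[qk]|/2$. The sum $\sum_k|R_1[qk]|^2$ is the mean square of the average of the translates of $R_1$ by multiples of $2\pi/|q|$. Since $R_1$ and $F_h$ are non-negative,
$$\sum_k|R_1[qk]|^2\ge q^{-2}\|R_1\|^2\ge q^{-2}r^{-d}\|F_h\|^2\gtrsim h^{1/2}.$$
Thus $\sigma^2\gtrsim T^{1/2}$.

The $h$ translates of $F_h$ by multiples of $2\pi/h$ add up to the constant $h$, so $R\le h^{1/2}$. For $\{i,j\}=\{1,2\}$, the number $1+\Gamma_{\{i\}}(y)$ is the mean value in $x$ of $V(x/a_i)R((y-x)/a_j)$. It therefore lies in $[0,h^{1/2}]$. Finally, $|S|\lesssim T$. This shows that $\kappa=1/2$ is feasible.

The second assertion follows by a standard category argument. Choose a feasible $\kappa$ and a number $\rho'$ with $\nu s/(2s+\kappa)<\rho'<\rho$. Let $c_0$ be the constant of Lemma 3 for $\rho'$. The $L_1$-closure $\mathcal F^*$ of the regular densities is a complete metric space, and $\mathcal F^*\subset\mathcal F$ by Fatou's lemma. Consider
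$$\mathcal E_k=\big\{f\in\mathcal F^*:P_f(\|\hat g_n-g_f\|_1>n^{-\rho'})\le c_0/2\text{ for all }n\ge k\big\}.$$
These sets are closed, because $g_f$ and the law of the sample depend continuously on $f$ in total variation. By Lemma 3 they have empty interior in $\mathcal F^*$. Baire's theorem provides an $f\in\mathcal F^*$ outside all of them, and this $f$ has the required property. □

**Remark 2.** The upper bounds hold in $L_2$, the lower bounds hold in $L_1$, and the supports are bounded. Our results on exponents therefore hold in $L_p$ for $1\le p\le2$.

## 4. Arithmetic aspects

For a class of size $\nu$, inequality (2.5) says that the remaining sum has collision probability $O(T^{-1/2})$. We now show that for $m>2\nu$ near equality forces additive structure, and that a rational relation between the weights is incompatible with this structure.

We need four known facts about non-empty finite sets of integers. Here $J\ge2$, the constants in the exponents are absolute, and $p\cdot A=\{px:x\in A\}$. For the first three facts see Tao and Vu (2006, Chapters 2 and 6). The fourth is due to Bukh (2008).

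1. *Balog–Szemerédi–Gowers theorem.* If $|A|,|B|\le N$ and $\|1_A*1_B\|_2^2\ge N^3/J$, then there are $A'\subset A$ and $B'\subset B$ with $|A'|,|B'|\ge J^{-O(1)}N$ and $|A'+B'|\le J^{O(1)}N$.
2. *Plünnecke's inequality.* If $|A+B|\le J|B|$, then $|A+A|\le J^2|B|$.
3. *Ruzsa's triangle inequality.* We have $|D+B|\,|A|\le|D-A|\,|A+B|$.
4. *Sums of dilates.* If $|A+A|\le J|A|$ and $p_1,p_2,p_3$ are non-zero integers of modulus at most $H$, where $H\ge2$, then $|p_1\cdot A+p_2\cdot A+p_3\cdot A|\le J^{O(\log H)}|A|$.

For an integer-valued random variable $U$ write $\operatorname{col}(U)=\sum_xP(U=x)^2$.

**Lemma 5.** *Let $U,U',W$ be independent and integer-valued, with $U'$ distributed as $U$. Let $H,J\ge2$, and let $p,q\le H$ be positive integers. If*
$$\operatorname{col}(U)\le\beta,\qquad\operatorname{col}(W)\le\beta,\qquad\operatorname{col}(qU+W)\ge\beta/J,$$
*then $\operatorname{col}(pU'+qU+W)\ge J^{-C_0\log H}\beta$, where $C_0>0$ is an absolute constant.*

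**Proof.** Let $u$ and $v$ be the probability mass functions of $qU$ and $W$. Let $A$ and $B$ be the sets on which $u$ and $v$, respectively, lie between $\beta/(100J)$ and $10J\beta$. Both sets have at most $N=100J/\beta$ points.

The part of $u$ below this range has squared $\ell_2$-norm at most $\beta/(100J)$. The part above the range has $\ell_1$-norm at most $1/(10J)$. By Young's inequality, removing either part changes $\|u*v\|_2$ by at most $(\beta/J)^{1/2}/10$. The same applies to $v$. Hence
$$(10J\beta)^4\|1_A*1_B\|_2^2\ge\|(u1_A)*(v1_B)\|_2^2\ge\frac{\beta}{3J},$$
so that $\|1_A*1_B\|_2^2\ge J^{-O(1)}N^3$.

Take $A'$ and $B'$ from fact 1. Write $A'=q\cdot A_0$ and $D=p\cdot A_0+q\cdot A_0$. Fact 2 gives $|A_0+A_0|\le J^{O(1)}|A_0|$. Fact 4 then gives $|D-A'|\le J^{O(\log H)}N$, and fact 3 gives $|D+B'|\le J^{O(\log H)}N$.

Each of the independent events $U\in A_0$, $U'\in A_0$ and $W\in B'$ has probability at least $J^{-O(1)}$. If all three occur, then $pU'+qU+W\in D+B'$. By the Cauchy–Schwarz inequality,
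$$\operatorname{col}(pU'+qU+W)\ge J^{-O(1)}/|D+B'|\ge J^{-O(\log H)}\beta .\qquad\square$$

To apply the lemma we discretize. If $U$ is integer-valued and $|U-TY|$ is bounded by a constant, then
$$Q(Y)\asymp\sum_ke^{-|k|}P(U-U'=k)\asymp\operatorname{col}(U),\tag{4.1}$$
because $P(U-U'=k)\le P(U=U')$ for an independent copy $U'$.

**Theorem 3.** *Suppose that $m>2\nu$ and $4(\nu-1)s<1$. There are positive constants $c$ and $C$, depending only on $m$ and $s$, such that*
$$\frac{2\nu s}{4s+1}+\frac c{\log H}\le\rho_-\le\rho_+\le\frac{2\nu s}{4s+1}+\frac C{\log H}.$$
*In particular, $\mathcal R_n=n^{-2\nu s/(4s+1)+o(1)}$ if and only if $H=\infty$.*

**Proof.** The assumptions give $\rho_0=2\nu s/(4s+1)<1/2$. By Theorem 2 we may assume $H<\infty$.

For the last inequality put $h=\lfloor H^{1/m}\rfloor$. If $h\ge h_0$, it follows from Lemmas 3 and 4. If $h<h_0$, it follows from (2.6) after enlarging $C$.

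For the first inequality put
$$\alpha=C_0m\log H,\qquad\eta=\min\Big\{\frac sm,\frac1{2+4\alpha}\Big\},\qquad\kappa=\frac12-\eta .$$
It suffices to verify (2.2) for this $\kappa$. Indeed, Lemma 1 then gives $\rho_-\ge\min\{1/2,\nu s/(2s+\kappa)\}$. This is at least $\rho_0+c/\log H$, because $\rho_0<1/2$ and $H\ge2$.

A union $A$ of two or more classes has $e(|A|)\ge e(2\nu)=1+2s-2\eta\ge1$, so (2.4) applies. A single class of size $k>\nu$ has
$$e(k)\ge\frac k{2\nu}+\frac{2s-\eta k}{\nu}\ge\frac k{2\nu},$$
so (2.5) applies.

Now let $B$ be a class of size $\nu$, and write $x=Q(Y_{B^c})$. Since $e(\nu)=\kappa$, we must show that $Tx\lesssim T^\kappa$. The signs of the weights do not affect the values of $Q$ involved, so we take all weights positive. Put $J=Q_\nu/x$. As in the proof of Theorem 1,
$$J\gtrsim1,\qquad Jx^2=Q_\nu x\lesssim1/T.\tag{4.2}$$
By the definition of $H$, there is another class whose weight is $bq$, where $bp$ is the weight of $B$ and $p,q\le H$ are positive integers. We can therefore write
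$$Y_B=bpZ',\qquad Y_{B^c}=bqZ+Y_0,$$
where $Z,Z',Y_0$ are independent and each of $Z,Z'$ is a sum of $\nu$ observations.

We next find a variable $Y$, independent of $Z$ and $Z'$, such that
$$Q(Y)\lesssim Q_\nu,\qquad Q(bqZ+Y)\gtrsim J^{-m}Q_\nu,\qquad Q(bpZ'+bqZ+Y)\lesssim1/T.\tag{4.3}$$
If there are at least three classes, then $Y_0$ contains a whole class, and $Y=Y_0$ will do.

If there are two classes, take $Y=Y_0+bqZ''$, where $Z''$ is a further independent copy of $Z$. The first and third relations in (4.3) follow from (2.3) and (2.4). For the second, put $k=m-\nu$, so that $k>\nu$. Then $x\asymp Q_k$ and $Q(bqZ+Y)\asymp Q_m$. Since $Q_k$ is log-convex and non-increasing in $k$,
$$Q_m\ge Q_\nu(Q_k/Q_\nu)^{(m-\nu)/(k-\nu)}\ge Q_\nu(Q_k/Q_\nu)^m\gtrsim J^{-m}Q_\nu .$$
This proves (4.3).

Let $U=\lfloor TbZ\rfloor$, $U'=\lfloor TbZ'\rfloor$ and $W=\lfloor TY\rfloor$. By (4.1) and (4.3), Lemma 5 applies with $\beta$ a constant multiple of $Q_\nu$, and with a constant multiple of $J^m$ in place of $J$. Together with the third relation in (4.3) it gives $J^{-\alpha}Q_\nu\lesssim1/T$. Using (4.2), we conclude that
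$$x\lesssim Q_\nu\lesssim J^\alpha/T\lesssim(Tx^2)^{-\alpha}/T .$$
Hence $x^{1+2\alpha}\lesssim T^{-1-\alpha}$, and so $Tx\lesssim T^{1/2-1/(2+4\alpha)}\le T^\kappa$. □

**Remark 3.** Let $m\ge3$, and consider weights with pairwise different moduli. Then $\nu=1$, and Theorem 3 applies for every $s>0$. Weight vectors with $H=\infty$ are dense, and $H$ tends to infinity along any sequence that converges to such a vector. As functions of the weights, $\rho_-$ and $\rho_+$ are therefore continuous exactly where $H=\infty$. They behave like Thomae's function.

**Remark 4.** The condition $m>2\nu$ cannot be dropped from Theorem 3, since by Theorem 2 a rational ratio brings no gain for $m=2$. For $m=2\nu\ge4$ and $4(\nu-1)s<1$, the proofs still give $\rho_0\le\rho_-\le\rho_+\le\rho_0+C/\log H$. We do not know whether there is a gain in that case. We have also not determined the exact value of the gain in Theorem 3, or the factors $n^{o(1)}$ in Theorem 2 at and below the critical smoothness.
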